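\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Htwo}{\mathcal{H}^2}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\Jdx}{\mathcal{J}}
\newcommand{\Kdx}{\mathcal{K}}
\newcommand{\ctI}{\mathcal{T}_{\Idx}}
\newcommand{\ctJ}{\mathcal{T}_{\Jdx}}
\newcommand{\ctK}{\mathcal{T}_{\Kdx}}
\newcommand{\ctIJ}{\mathcal{T}_{\Idx\times\Jdx}}
\newcommand{\ctJK}{\mathcal{T}_{\Jdx\times\Kdx}}
\newcommand{\ctIK}{\mathcal{T}_{\Idx\times\Kdx}}
\newcommand{\ctprod}{\mathcal{T}_{\Idx\times\Kdx}^{XY}}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\DeclareMathOperator{\chil}{chil}
\DeclareMathOperator{\spl}{split}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

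\begin{document}
\title{Adaptive multiplication of $\Htwo$-matrices by exact coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\Htwo$-matrices use nested low-rank bases to store certain dense matrices
in linear space.
B\"orm has shown that the product of two such matrices can be approximated
in linear time, with adaptive bases and on a prescribed block tree, if all
block trees are sparse and the multiplication splits each prescribed
admissible block into a bounded number of pieces.
His proof develops two specialized compression algorithms.

This article gives a shorter proof under the same assumptions.
Once the basis of every cluster has been extended by the bases of a few
generations of its descendants, the product is \emph{exactly} an
$\Htwo$-matrix on the prescribed tree, and one standard recompression
completes the task.

For factors of dimension $n$ and rank $k$, and cluster trees of bounded
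degree with $\Ord(n/k)$ clusters and leaves of size $\Ord(k)$, the
algorithm takes $\Ord(nk^2)$ operations in exact arithmetic.
The error in each block is bounded relative to the same block of the exact
product.
\end{abstract}

% ============================================================
\section{Introduction}

Inversion, triangular factorization and the evaluation of matrix functions
can all be reduced to matrix products, so a format for large dense matrices
is much more useful if it comes with a fast multiplication.
Hierarchical matrices \cite{HA99,GRHA03} consist of low-rank blocks and can
be multiplied approximately in linear time up to logarithmic factors.
In an \emph{$\Htwo$-matrix} \cite{HAKHSA00,BOHA02,BO10} the blocks share
nested bases, as in the fast multipole method \cite{GRRO87}.
This removes the logarithm from the storage requirements, but a
multiplication algorithm now has to find nested bases for its result.

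If these bases are supplied in advance, $\Ord(nk^2)$ operations suffice for
dimension $n$ and rank $k$ \cite{BO06}.
B\"orm and Reimer \cite{BORE14} construct them by local low-rank updates in
$\Ord(nk^2\log n)$ operations.
Ma and Jiao \cite{MAJI19} construct them in a bottom-up sweep that has
linear cost for bounded ranks and is steered by local truncation
tolerances.
A product can also be recovered from random matrix-vector products, with
bounds for the expected Frobenius error \cite{YE26}.

The result that concerns us is due to B\"orm \cite{BO23}: under
Assumption~\ref{as:trees} below, the product $XY$ can be approximated to a
given accuracy on a prescribed block tree, with adaptively chosen bases, in
$\Ord(nk^2)$ operations.
The assumption asks for cluster trees of bounded degree with $\Ord(n/k)$
clusters and leaves of size $\Ord(k)$, for sparse block trees, and for a
bound on the number of pieces into which the multiplication splits an
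admissible block of the prescribed tree.
In \cite{BO23}, $k$ also bounds the ranks that arise in the computation.

The starting point of that proof is the exact representation of $XY$ by
\emph{induced bases} on a block tree that is usually too fine
\cite[Chapter~7.8]{BO10}.
One algorithm compresses the induced bases, with errors relative to products
of norms of blocks of $X$ and $Y$.
A second algorithm passes to the prescribed tree and compresses at the same
time.
It describes subdivided blocks by \emph{column trees}, which have to be
matched and merged while the new bases are being built.
The first algorithm serves to reduce constants, while the second would be
needed even if the first were skipped.
A later method \cite{BO24} bounds the error relative to the blocks of the
exact product, at a reported cost of $\Ord(nk^2\log n)$.

We show that the passage to the prescribed tree needs no compression.
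A basis vector of a cluster, padded with zeros, can serve as a basis vector
of its parent without violating nestedness.
We therefore let every cluster inherit the bases of a bounded number of
generations of descendants.
Each piece of the product can then be attached to a block of the prescribed
tree by copying its coefficients, and $XY$ becomes an ordinary
$\Htwo$-matrix of rank $\Ord(k)$ on this tree
(Section~\ref{se:coarsening}).
Both algorithms of \cite{BO23} are thereby replaced by a single standard
recompression.
Since this is the only approximation, the resulting
Theorem~\ref{th:main} bounds the error relative to each block of the exact
product, and it needs no assumption on the ranks of the result.

The extension of the bases by descendants is the only ingredient that we
believe to be new.
It is related to the merging of low-rank blocks by zero padding in
hierarchical matrix arithmetic \cite{GRHA03}, and to the updates of
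\cite{BORE14}, where columns are appended to a basis before recompressing.
The induced bases and the splitting of the product come from
\cite{BO10,BO23}, the distribution of coupling matrices to the leaves from
\cite{BO06}, and the recompression and its weights from \cite{BOHA02} and
\cite[Chapters~6.6 and~6.8]{BO10}.
All of these are proved here in the form in which we use them.

Our subject is the asymptotic result.
The method of \cite{BO23} is designed to keep the constants small, and we
make no claim to match its measured run-times.

% ============================================================
\section{\texorpdfstring{$\Htwo$-matrices}{H2-matrices}}

We use the usual definitions \cite{BO10,BO23} with one change of notation:
submatrices and basis matrices are padded with zeros to the full index
sets, so that they can be added.

\begin{definition}[Cluster tree]
A \emph{cluster tree} $\ctI$ for a finite set $\Idx$ is a finite rooted
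tree whose nodes $t$, the \emph{clusters}, carry non-empty sets
$\hat t\subseteq\Idx$.
The root carries $\Idx$, and the sets of the children $\chil(t)$ of a
non-leaf cluster $t$ partition $\hat t$.
We let $\spl(t):=\{t\}$ if $t$ is a leaf and $\spl(t):=\chil(t)$ otherwise.
\end{definition}

\begin{definition}[Block tree]
A \emph{block tree} $\ctIJ$ is a tree of pairs $(t,s)\in\ctI\times\ctJ$,
the \emph{blocks}, whose root is the pair of the roots.
A block $(t,s)$ is either a leaf or \emph{subdivided}, with children
$\chil(t,s)=\spl(t)\times\spl(s)$.
A pair of two leaf clusters is never subdivided.
Every leaf is marked as \emph{admissible} or \emph{inadmissible}, and
inadmissible leaves are pairs of two leaf clusters.
\end{definition}

For $G\in\bbbr^{\Idx\times\Jdx}$ and a block $b=(t,s)$, we write $G_b$ or
$G_{ts}$ for the matrix that agrees with $G$ on $\hat t\times\hat s$ and
vanishes elsewhere.
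The columns of $I_t\in\bbbr^{\Idx\times\hat t}$ are the unit vectors for
the indices in $\hat t$.
A matrix $Q$ is \emph{isometric} if $Q^*Q=I$.
Matrices without columns are allowed and have norm zero.

\begin{definition}[Cluster basis]
A \emph{cluster basis} for $\ctI$ is a family of matrices
$V_t\in\bbbr^{\Idx\times k_t}$, $t\in\ctI$, such that the rows of $V_t$
outside of $\hat t$ vanish and
\begin{equation}\label{eq:nested}
  V_t = \sum_{t'\in\spl(t)} V_{t'} E_{t't}
\end{equation}
holds with \emph{transfer matrices} $E_{t't}$, where $E_{tt}:=I$ for
leaves.
Its \emph{rank} is $\max_t k_t$.
It is stored by keeping the transfer matrices and the \emph{leaf matrices}
$I_t^*V_t$ of the leaves $t$.
\end{definition}

\begin{definition}[$\Htwo$-matrix]
A matrix $G$ is an \emph{$\Htwo$-matrix} for $\ctIJ$ with row basis $V$ and
column basis $W$ if
\begin{equation}\label{eq:vsw}
  G_{ts} = V_t S_{ts} W_s^*
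\end{equation}
holds for every admissible leaf $(t,s)$.
It is stored by keeping the two cluster bases, the \emph{coupling matrices}
$S_{ts}$, and the entries of the inadmissible leaves.
\end{definition}

% ============================================================
\section{Products and induced bases}
\label{se:induced}

Let $X$ and $Y$ be $\Htwo$-matrices for $\ctIJ$ and $\ctJK$ with row bases
$V_X$, $V_Y$ and column bases $W_X$, $W_Y$, all of rank at most $k$.
Let $n:=\#\Idx+\#\Jdx+\#\Kdx$, and let $\ctIK$ be the block tree prescribed
for the result.

\begin{definition}[Induced block tree]
The block tree $\ctprod$ is obtained by subdividing a block $(t,r)$, other
than a pair of leaf clusters, if and only if there is an $s\in\ctJ$ such
that $(t,s)$ and $(s,r)$ are subdivided blocks of $\ctIJ$ and $\ctJK$.
\end{definition}

\begin{assumption}[Trees]
\label{as:trees}
There are positive integer constants $c$, $\Csp$, $C_{XY}$ with the
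following properties.
\begin{itemize}
  \item[(a)] The trees $\ctI$, $\ctJ$, $\ctK$ have $\Ord(n/k)$ clusters,
    every cluster has at most $c$ children, and every leaf has $\Ord(k)$
    indices.
  \item[(b)] The trees $\ctIJ$, $\ctJK$, $\ctIK$ are \emph{sparse}: in each
    of them, at most $\Csp$ blocks share a row cluster and at most $\Csp$
    blocks share a column cluster.
  \item[(c)] Every admissible leaf of $\ctIK$ contains at most $C_{XY}$
    blocks of $\ctprod$.
\end{itemize}
\end{assumption}

These are the conditions of the complexity remark in
\cite[Section~6]{BO23}, for both rows and columns, together with the bounds
on the number of children and on the blocks of the factors that are used
throughout that paper.\footnote{%
In \cite{BO23} the children in $\ctprod$ are written as
$\chil(t)\times\chil(r)$.
Read literally, this stops the subdivision as soon as one cluster is a
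leaf, which only changes the constant in (c): all further descendants of
such a block share that leaf cluster, so by (b) at most $\Csp^2$ of them
are subdivided.}
The number of clusters is $\Ord(n/k)$ if, as there, leaves have
$\Theta(k)$ indices and all other clusters have at least two children.
The trees need not be balanced.

Assumption~\ref{as:trees} is in force from now on, and all implied
constants depend only on the constants in it.
We work in exact arithmetic and, like \cite{BO23}, charge $\Ord(m^3)$
operations for a singular value or symmetric eigenvalue decomposition of
dimension $m$.
A matrix is \emph{small} if it has $\Ord(k)$ rows and columns.
The trees in (a) and (b) have $\Ord(n/k)$ nodes, so a bounded number of
operations with small matrices per node costs $\Ord(nk^2)$ in total.

\begin{lemma}[Basis products]
\label{le:products}
If $V$ and $W$ are bases of rank $\Ord(k)$ for the same cluster tree, all
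products $W_t^*V_t$ can be computed in $\Ord(nk^2)$ operations.
\end{lemma}
\begin{proof}
For leaves we multiply the leaf matrices.
Otherwise, since siblings are disjoint,
$W_t^*V_t=\sum_{t'\in\chil(t)}F_{t't}^*(W_{t'}^*V_{t'})E_{t't}$, where $E$
and $F$ are the transfer matrices of $V$ and $W$.
\end{proof}

A normalization spares us a separate treatment of inadmissible leaves.
In each of the four given bases, we replace the basis matrix of every leaf
$t$ by $I_t$ and multiply the old leaf matrix into the transfer matrix and
the coupling matrices connected with $t$.
The ranks remain $\Ord(k)$.
An inadmissible leaf satisfies $X_{ts}=I_t(I_t^*XI_s)I_s^*$, and likewise
for $Y$, so (\ref{eq:vsw}) now holds for \emph{all} leaves of both factors,
with small coupling matrices $S_{X,ts}$ and $S_{Y,sr}$.

\begin{definition}[Induced bases]
For $(t,s)\in\ctIJ$ and $(s,r)\in\ctJK$, let $A_{ts}:=X_{ts}V_{Y,s}$ and
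$B_{sr}:=(Y_{sr})^*W_{X,s}$.
Placing matrices side by side, we define
\begin{equation*}
  V_t := \bigl(\, V_{X,t} \quad (A_{ts})_{s:\,(t,s)\in\ctIJ} \,\bigr),
  \qquad
  W_r := \bigl(\, W_{Y,r} \quad (B_{sr})_{s:\,(s,r)\in\ctJK} \,\bigr).
\end{equation*}
\end{definition}

\begin{lemma}[Induced bases]
\label{le:induced}
$V$ and $W$ are cluster bases of rank $\Ord(k)$ and can be computed in
$\Ord(nk^2)$ operations.
\end{lemma}
\begin{proof}
The matrix $V_t$ vanishes outside of $\hat t$ and has at most $1+\Csp$
block columns of width $\Ord(k)$.
With the transfer matrices $E_Y$ of $V_Y$, (\ref{eq:vsw}) and
(\ref{eq:nested}) give
\begin{equation}\label{eq:A}
  A_{ts} = \begin{cases}
    V_{X,t}\, S_{X,ts}\,(W_{X,s}^*V_{Y,s})
      & \text{if $(t,s)$ is a leaf},\\[2pt]
    \sum_{(t',s')\in\chil(t,s)} A_{t's'}\,E_{Y,s's}
      & \text{otherwise}.
  \end{cases}
\end{equation}
Lemma~\ref{le:products} provides the products in parentheses.
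If $t$ is a leaf, then $t'=t$ in (\ref{eq:A}), and evaluating the formula
from the bottom of the block tree upwards yields the leaf matrix of $V_t$.
If $t$ is not a leaf, then (\ref{eq:A}) and (\ref{eq:nested}) for $V_X$
express every block column of $V_t$ by block columns of the $V_{t'}$,
$t'\in\chil(t)$, and the coefficients form the transfer matrices.
For $W$ we apply the same argument to $Y^*X^*$.
\end{proof}

\begin{lemma}[Splitting the product]
\label{le:terms}
In $\Ord(nk^2)$ operations, $XY$ can be written as a sum of $\Ord(n/k)$
terms $V_t C W_r^*$, each with a block $(t,r)\in\ctprod$ and a small
matrix $C$.
\end{lemma}
\begin{proof}
For $(t,s)\in\ctIJ$ and $(s,r)\in\ctJK$ we have
\begin{equation}\label{eq:split}
  X_{ts}Y_{sr} = \begin{cases}
    A_{ts}\, S_{Y,sr}\, W_{Y,r}^*
      & \text{if $(s,r)$ is a leaf},\\[2pt]
    V_{X,t}\, S_{X,ts}\, B_{sr}^*
      & \text{if $(t,s)$ is a leaf and $(s,r)$ is not},\\[2pt]
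    \sum_{t',s',r'} X_{t's'}Y_{s'r'}
      & \text{if both are subdivided},
  \end{cases}
\end{equation}
where the sum runs over $\spl(t)\times\spl(s)\times\spl(r)$.
We apply this identity recursively, starting with the three roots.
In the first two cases the outer factors are block columns of $V_t$ and
$W_r$, so padding the coupling matrix with zeros gives a term $V_tCW_r^*$.
In the third case, $(t',r')$ is a child of $(t,r)$ in $\ctprod$, or equal
to $(t,r)$ if $t$ and $r$ are leaves.
Hence all pairs $(t,r)$ that occur belong to $\ctprod$.

No triple $(t,s,r)$ is visited twice, since its predecessors in the
recursion are determined by the ancestors of the blocks $(t,s)$ and
$(s,r)$.
By sparsity there are at most $\Csp^2\,\#\ctJ=\Ord(n/k)$ triples.
\end{proof}

% ============================================================
\section{Exact coarsening}
\label{se:coarsening}

Some of the terms of Lemma~\ref{le:terms} belong to blocks below the leaves
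of the prescribed tree $\ctIK$, and we have to move them up.

The trees $\ctprod$ and $\ctIK$ have the same root, and a block subdivided
in both has the same children in both.
Given $b'=(t',r')\in\ctprod$, we walk from the root towards $b'$ until we
reach $b'$ or a leaf of $\ctIK$.
We call the block $b=(t,r)\in\ctIK$ where we stop the \emph{host} of $b'$.

If $b\neq b'$, then $b$ is a leaf of $\ctIK$ that is subdivided in
$\ctprod$.
It is therefore not a pair of leaf clusters, so it is admissible, and by
Assumption~\ref{as:trees}(c) the path from $b$ to $b'$ has at most $C_{XY}$
blocks.
Let $\mathcal{D}_t$ consist of $t$ and its descendants in the next $C_{XY}$
generations.
We have shown that
\begin{equation}\label{eq:host}
  t'\in\mathcal{D}_t \quad\text{and}\quad r'\in\mathcal{D}_r
  \qquad\text{whenever $(t,r)$ is the host of $(t',r')$.}
\end{equation}

\begin{lemma}[Extended bases]
\label{le:extended}
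The matrices
\begin{equation*}
  \widetilde V_t := (V_u)_{u\in\mathcal{D}_t}, \qquad
  \widetilde W_r := (W_u)_{u\in\mathcal{D}_r},
\end{equation*}
again formed by placing matrices side by side, are cluster bases of rank
$\Ord(k)$.
Their leaf and transfer matrices can be set up by copying.
\end{lemma}
\begin{proof}
The sets $\mathcal{D}_t$ have bounded size, and $\widetilde V_t$ vanishes
outside of $\hat t$.
For a leaf $t$ we have $\widetilde V_t=V_t$.
For any other $t$, (\ref{eq:nested}) expresses the block column $V_t$ by
the block columns $V_{t'}$ of the matrices $\widetilde V_{t'}$,
$t'\in\chil(t)$.
Every remaining block column $V_u$ is itself a block column of
$\widetilde V_{t'}$, where $t'$ is the child of $t$ on the path to $u$.
The transfer matrices $\widetilde E_{t't}$ thus consist of those of $V$,
identity blocks and zeros.
The same holds for $\widetilde W$ and its transfer matrices
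$\widetilde F_{r'r}$.
\end{proof}

\begin{lemma}[Exact product]
\label{le:exact}
$XY$ is an $\Htwo$-matrix for $\ctIK$ with the bases $\widetilde V$ and
$\widetilde W$, and this representation can be computed in $\Ord(nk^2)$
operations.
\end{lemma}
\begin{proof}
Let $V_{t'}CW_{r'}^*$ be a term from Lemma~\ref{le:terms}, and let $(t,r)$
be the host of $(t',r')$; the recursion (\ref{eq:split}) can keep track of
hosts at constant cost per triple.
By (\ref{eq:host}), $V_{t'}$ and $W_{r'}$ are block columns of
$\widetilde V_t$ and $\widetilde W_r$.
Padding $C$ with zeros and adding up the terms with the same host, we
obtain small matrices $S_{tr}$ with
\begin{equation}\label{eq:sum}
  XY = \sum_{(t,r)\in\ctIK} \widetilde V_t\, S_{tr}\, \widetilde W_r^*.
\end{equation}
Now we visit the subdivided blocks $(t,r)$ of $\ctIK$ from the root
downwards.
We add $\widetilde E_{t't}S_{tr}\widetilde F_{r'r}^*$ to $S_{t'r'}$ for
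each child $(t',r')$ and then set $S_{tr}$ to zero.
By (\ref{eq:nested}), this preserves (\ref{eq:sum}).
In the end only leaves contribute.
Since they are disjoint, we have
$(XY)_{tr}=\widetilde V_tS_{tr}\widetilde W_r^*$ for every leaf.
For inadmissible leaves, we obtain the entries by multiplying $S_{tr}$ with
the two leaf matrices.
\end{proof}

% ============================================================
\section{Compressed cluster bases}
\label{se:compression}

The extended bases are redundant, and it remains to adapt them to the
product and to the tolerance.
Let $\delta>0$, and let $G$ be an $\Htwo$-matrix for $\ctIK$ with arbitrary
bases of rank $\Ord(k)$.
We write $V$ and $W$ for these bases, $E$ for the transfer matrices of $V$,
and $S_b$ for the coupling matrices, and we construct a new row basis $Q$.

Lemma~\ref{le:products} provides all $V_t^*V_t$ and $W_r^*W_r$, and with
them the norms
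\begin{equation*}
  \|G_b\|_2 = \|(V_t^*V_t)^{1/2}\, S_b\, (W_r^*W_r)^{1/2}\|_2
\end{equation*}
of all admissible leaves $b=(t,r)$.
Let $\mathcal{B}_t$ be the set of admissible leaves $b$ with row cluster
$t$ and $G_b\neq0$.
The matrix $Q_t$ has to serve these blocks and those of the ancestors of
$t$.
With $P_t:=I_tI_t^*$, we collect them in the \emph{weighted block row}
\begin{equation}\label{eq:M}
  M_t := \Bigl(\, \sqrt{2c}\,P_t M_{t^+} \quad
         \bigl(G_b/\|G_b\|_2\bigr)_{b\in\mathcal{B}_t} \,\Bigr).
\end{equation}
Here and below, $t^+$ is the parent of $t$, and terms involving it are
omitted at the root.
The matrix $M_t$ does not depend on the representation of $G$, and it is
never formed.
Since $P_tV_{t^+}=V_tE_{tt^+}$, induction from the root shows
$M_tM_t^*=V_t\Gamma_tV_t^*$ with the small matrices
\begin{equation}\label{eq:Gamma}
  \Gamma_t := 2c\,E_{tt^+}\Gamma_{t^+}E_{tt^+}^*
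    + \sum_{b=(t,r)\in\mathcal{B}_t}
      \frac{S_b\,(W_r^*W_r)\,S_b^*}{\|G_b\|_2^2}.
\end{equation}

After computing these matrices, we construct $Q_t$ and $R_t:=Q_t^*V_t$ from
the leaves upwards.
Let
\begin{equation*}
  U_t := \begin{cases}
    I_t & \text{if $t$ is a leaf},\\
    (Q_{t'})_{t'\in\chil(t)} & \text{otherwise},
  \end{cases}
  \qquad \widehat V_t := U_t^*V_t.
\end{equation*}
For a leaf, $\widehat V_t$ is the leaf matrix of $V$.
Otherwise, its block rows are the products $R_{t'}E_{t't}$,
$t'\in\chil(t)$.
We diagonalize
\begin{equation*}
  \widehat V_t\Gamma_t\widehat V_t^* = (U_t^*M_t)(U_t^*M_t)^*,
\end{equation*}
take the orthonormal eigenvectors for the eigenvalues greater than
$\delta^2$ as the columns of $\widehat Q_t$, and let
$Q_t:=U_t\widehat Q_t$, so that $R_t=\widehat Q_t^*\widehat V_t$.

\begin{lemma}[Compression]
\label{le:compression}
$Q$ is a cluster basis of isometric matrices.
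The number of columns of $Q_t$ is at most the number of singular values of
$M_t$ greater than $\delta$, and this number is $\Ord(k)$.
The basis $Q$ and all $R_t$ are computed in $\Ord(nk^2)$ operations.
\end{lemma}
\begin{proof}
Since siblings are disjoint, $U_t$ and $Q_t$ are isometric by induction.
The matrix $\widehat Q_t$ is the leaf matrix of $Q_t$ if $t$ is a leaf, and
its block rows are the transfer matrices otherwise.
It has one column for each singular value of $U_t^*M_t$ greater than
$\delta$.
Multiplication by $U_t^*$ does not increase singular values, and
$M_tM_t^*=V_t\Gamma_tV_t^*$ has rank $\Ord(k)$.
This proves the bound on the number of columns.
In particular, $\widehat V_t$, $\widehat Q_t$ and $R_t$ are small, so each
cluster takes $\Ord(k^3)$ operations.
\end{proof}

% ============================================================
\section{Error control}

As in \cite[Chapter~6]{BO10}, we use that the errors made in different
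clusters are orthogonal.
The factor $\sqrt{2c}$ in (\ref{eq:M}) keeps them from accumulating.

\begin{lemma}[Projection error]
\label{le:error}
For all $t\in\ctI$ we have
$e_t:=\|(I-Q_tQ_t^*)M_t\|_2\leq\sqrt2\,\delta$.
In particular, $\|(I-Q_tQ_t^*)G_b\|_2\leq\sqrt2\,\delta\,\|G_b\|_2$ holds
for every admissible leaf $b=(t,r)$.
\end{lemma}
\begin{proof}
By the choice of $\widehat Q_t$, the matrix
$L_t:=U_t(I-\widehat Q_t\widehat Q_t^*)U_t^*M_t$ has norm at most $\delta$.
The rows of $M_t$ outside of $\hat t$ vanish, so
\begin{equation*}
  (I-Q_tQ_t^*)M_t
  = L_t + \sum_{t'\in\chil(t)} (I-Q_{t'}Q_{t'}^*)P_{t'}M_t,
\end{equation*}
with an empty sum if $t$ is a leaf.
The range of $L_t$ lies in that of $U_t$.
The summand for $t'$ vanishes outside of $\hat t'$, and its range is
orthogonal to that of $Q_{t'}$, hence to that of $U_t$.
All matrices on the right therefore have mutually orthogonal ranges.
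Since $\sqrt{2c}\,P_{t'}M_t$ is a block column of $M_{t'}$, Pythagoras'
theorem and induction from the leaves yield
\begin{equation*}
  e_t^2 \leq \delta^2 + \sum_{t'\in\chil(t)} \frac{e_{t'}^2}{2c}
        \leq \delta^2 + c\,\frac{2\delta^2}{2c} = 2\delta^2.
\end{equation*}
For the second claim, either $G_b=0$, or $G_b/\|G_b\|_2$ is a block column
of $M_t$.
\end{proof}

\begin{theorem}[Adaptive multiplication]
\label{th:main}
Let $X$ and $Y$ be $\Htwo$-matrices with bases of rank at most $k$, let
Assumption~\ref{as:trees} hold, and let $\epsilon>0$.
In $\Ord(nk^2)$ operations, counted as in Section~\ref{se:induced} and with
a constant independent of $\epsilon$, we can compute an $\Htwo$-matrix $Z$
for $\ctIK$ with isometric bases of rank $\Ord(k)$ that agrees with $XY$ on
the inadmissible leaves and satisfies
\begin{equation*}
  \|(XY-Z)_b\|_2 \leq \epsilon\,\|(XY)_b\|_2
  \qquad\text{for all admissible leaves $b$ of $\ctIK$}.
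\end{equation*}
The bases are adaptive: the rank of the row basis in a cluster $t$ is at
most the number of singular values greater than $\epsilon/2$ of the
weighted block row (\ref{eq:M}) of $XY$.
The same holds for the column basis and $(XY)^*$.
\end{theorem}
\begin{proof}
We compute $G:=XY$ by Lemma~\ref{le:exact}.
We apply Lemma~\ref{le:compression} with $\delta:=\epsilon/2$ to $G$ and to
$G^*$, and obtain $Q_t,R_t$ and $Q'_r,R'_r$.
The inadmissible leaves of $G$ are copied to $Z$.
For an admissible leaf $b=(t,r)$ we use the coupling matrix
$R_tS_b(R'_r)^*$, so that $Z_b=\Pi G_b\Pi'$ with $\Pi:=Q_tQ_t^*$ and
$\Pi':=Q'_r(Q'_r)^*$.
The two terms on the right of
\begin{equation*}
  G_b - Z_b = (I-\Pi)G_b + \Pi\, G_b(I-\Pi')
\end{equation*}
have orthogonal ranges, and by Lemma~\ref{le:error} each has norm at most
$\sqrt2\,\delta\,\|G_b\|_2$.
Hence $\|G_b-Z_b\|_2\leq2\delta\|G_b\|_2=\epsilon\|G_b\|_2$.
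The bounds for the ranks and the work are those of Lemmas~\ref{le:exact}
and~\ref{le:compression}.
\end{proof}

\begin{remark}[Sub-products]
The intermediate estimate of \cite[Section~5]{BO23} is not needed for
Theorem~\ref{th:main}, but it follows as well.
Lemmas~\ref{le:compression} and~\ref{le:error} use only that each
$\mathcal{B}_t$ indexes a bounded number of non-zero matrices
$V_tS_bW_r^*$.
By (\ref{eq:split}), we may take the induced bases and the at most
$\Csp^2$ non-zero products $X_{ts}Y_{sr}$ of two blocks of which at least
one is a leaf.
With $\delta=\epsilon/2$, this gives a compressed induced row basis with
\begin{equation*}
  \|(I-Q_tQ_t^*)X_{ts}Y_{sr}\|_2
  \leq \epsilon\,\|X_{ts}Y_{sr}\|_2
  \leq \epsilon\,\|X_{ts}\|_2\|Y_{sr}\|_2
\end{equation*}
for all of these products.
The bound in \cite{BO23} is the one by the right-most expression.
\end{remark}

\begin{remark}[Constants]
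Our sets $\mathcal{D}_t$ may have a size exponential in $C_{XY}$, but this
can be avoided.
Apart from (\ref{eq:host}), we have used only that $t\in\mathcal{D}_t$ and
that every other element of $\mathcal{D}_t$ belongs to $\mathcal{D}_{t'}$
for a child $t'$ of $t$.
It is therefore enough to start with $\mathcal{D}_t=\{t\}$ and, for each
$(u,v)\in\ctprod$ with a host $(t_0,r_0)\neq(u,v)$, to add $u$ to
$\mathcal{D}_t$ for all $t$ on the path from $t_0$ to $u$.
For a given $t$ there are at most $C_{XY}$ choices for $t_0$, then $\Csp$
for $r_0$, and then $C_{XY}$ for $(u,v)$, so
$\#\mathcal{D}_t\leq1+\Csp C_{XY}^2$.
With the same choice for the columns, the cost is polynomial in all
constants of Assumption~\ref{as:trees}.
\end{remark}

To summarize, under Assumption~\ref{as:trees} the product of two
$\Htwo$-matrices of rank $k$ is an $\Htwo$-matrix of rank $\Ord(k)$ on the
prescribed block tree, and adaptive multiplication amounts to writing this
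matrix down and recompressing it once.
We have not implemented the algorithm or analyzed its rounding errors.

% ============================================================
\end{document}
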